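# Eigenvalue Multiplicities Determine, to Within One, the Number of Outputs Needed for Ensemble Observability of a Probabilistic Boolean Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic Boolean network (PBN) is ensemble observable if the distributions of its outputs at successive times determine the distribution of its initial state. We ask how many outputs this requires when arbitrary Boolean functions of the state may be used. Let $m$ be the largest geometric multiplicity of an eigenvalue of the transition matrix on the vectors with zero sum. We prove that the minimum number of outputs is $\lceil\log_2(m+1)\rceil$ or one more, whatever the number of nodes. In particular, two outputs suffice whenever the eigenvalues are distinct. Both values occur, and deciding between them from the transition matrix is NP-complete already for $m=1$. The proof rests on an algebraic theorem: the product of the linear forms given by the rows of a complex square matrix with no zero diagonal entry contains a monomial of degree at most two in every variable. This also proves Kahn's conjecture on permanents in characteristic zero.

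## 1 Introduction

Boolean networks (BNs) were proposed by Kauffman (1969) as models of gene regulation. Probabilistic Boolean networks (PBNs) account for noise by choosing the update rule at random at each step (Shmulevich et al., 2002). In the algebraic representation of Cheng et al. (2011), a network with $n$ nodes is described by a transition matrix $M$ of order $N=2^n$.

What a set of outputs reveals about a BN is captured by the smallest $M$-invariant dual subspace that it generates (Cheng et al., 2021). Bi et al. (2023) identified dual subspaces with partitions of the state set, and $M$-invariant ones with equitable partitions. From this they obtained sufficient conditions for designing outputs that make a BN observable. Output design thus becomes the choice of a partition, and one would like to know how few cells it can have.

We study this question for PBNs when the unknown is a distribution of states. This is the situation in a population of cells, where each measurement gives a histogram of output values and individuals are not followed over time. The corresponding property is called ensemble observability (Zeng et al., 2016). It is stronger than distinguishability of individual initial states.

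For linear outputs with arbitrary real coefficients, the minimum number is the largest geometric multiplicity of an eigenvalue, by the test of Hautus (1969). That argument uses generic coefficients, which a partition does not provide. The restriction matters: Aguilar and Gharesifard (2015) found graphs with distinct Laplacian eigenvalues that cannot be controlled, or dually observed, through any binary vector. Since one partition must serve up to $N-1$ eigenspaces at once, the loss might be expected to grow with $N$. We show that it does not.

The paper makes three contributions.

First, we prove that linear forms whose complex coefficient matrix is square, with no zero diagonal entry, can be made simultaneously nonzero using any three prescribed values for each variable (Theorem 1 and Corollary 1).

Second, we deduce that the smallest partition making a PBN ensemble observable has between $m+1$ and $2m+1$ cells, where $m$ is the largest geometric multiplicity of $M$ on the zero-sum vectors. This determines the minimum number of Boolean outputs to within one (Theorem 3). No genericity, irreducibility or diagonalizability is assumed. To our knowledge, no upper bound depending only on $m$ was previously available.

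Third, we show that both values occur and that deciding between them is NP-complete (Theorem 4).

As in Bi et al. (2023), outputs may be arbitrary Boolean functions of the state. Our construction involves a finite search, and we do not claim a polynomial-time algorithm for it.

Section 2 collects definitions and known tools. Section 3 proves the algebraic results. Section 4 applies them to output design.

## 2 Preliminaries

### 2.1 Notation and partitions

- $[a;b]$: the set of integers from $a$ to $b$.
- $\delta_j$: the $j$th column of the identity matrix of order $N$.
- $\mathbf 1$: the all-ones vector. The indicator vector of a set $A$ is $\mathbf 1_A$.
- $\mathbf 1^\perp=\{v\in\mathbb C^N\mid \mathbf 1^\top v=0\}$.
- $\mathcal R(G)$: the row space of $G$.

The states of a network with $n\ge1$ nodes are numbered $1,\dots,N$, where $N=2^n$. A family of $q$ Boolean output functions partitions the states according to its value, into at most $2^q$ cells. Conversely, every partition with $k$ cells is obtained from $\lceil\log_2k\rceil$ outputs. We represent a $k$-cell partition by the $k\times N$ matrix $G$ whose rows are the indicator vectors of its cells.

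### 2.2 PBNs and $M$-invariant linear dual subspaces

At each step, a PBN applies one of finitely many BNs, chosen independently with fixed probabilities. The state distribution $p(t)$ and the output distribution $h(t)$ satisfy

$$p(t+1)=Mp(t),\qquad h(t)=Gp(t),\tag{1}$$

where $M$ is column stochastic. Every column-stochastic matrix of order $2^n$ arises in this way: choose the successors of all states independently according to its columns.

**Definition 1.** System (1) is *ensemble observable* if the sequence $(h(t))_{t\ge0}$ determines $p(0)$ among all distributions. It is *ensemble reconstructible* if this sequence determines $p(N)$, and hence all later distributions.

The Boolean functions of the outputs span $\mathcal R(G)$. The partition is equitable precisely when $\mathcal R(GM)\subseteq\mathcal R(G)$. In general, the *smallest $M$-invariant linear dual subspace* generated by the outputs is

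$$\mathcal O(G)=\mathcal R(G)+\mathcal R(GM)+\cdots+\mathcal R(GM^{N-1}).$$

The space $\mathbf 1^\perp$ is nonzero and $M$-invariant. Put

$$V_\lambda=\{v\in\mathbf 1^\perp\mid Mv=\lambda v\},\qquad m=\max_{\lambda\in\mathbb C}\dim V_\lambda,\qquad m'=\max_{\lambda\ne0}\dim V_\lambda .$$

Thus $m\ge1$. The following is the Hautus test in our setting.

**Lemma 1.** *The following statements are equivalent:*

1. *System (1) is ensemble observable.*
2. $\dim\mathcal O(G)=N$.
3. *$G$ is injective on every $V_\lambda$.*

*Moreover, (1) is ensemble reconstructible if and only if (iff) $G$ is injective on every $V_\lambda$ with $\lambda\neq0$.*

**Proof.** Let $\mathcal N=\bigcap_{t\ge0}\ker(GM^t)\subseteq\mathbb C^N$. By the Cayley–Hamilton theorem, $\mathcal N$ is the annihilator of $\mathcal O(G)$. It is $M$-invariant and spanned by real vectors. It lies in $\mathbf 1^\perp$, because the rows of $G$ sum to $\mathbf 1^\top$.

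Every real zero-sum vector is a multiple of a difference of two distributions. Hence observability means $\mathcal N=0$, and reconstructibility means $M^N\mathcal N=0$. The first holds iff $\mathcal N$ contains no eigenvector. The second holds iff it contains no eigenvector with nonzero eigenvalue. Finally, an eigenvector belongs to $\mathcal N$ iff it is annihilated by $G$. ∎

**Example 1.** Let $n=2$ and

$$M=\frac18\begin{bmatrix}4&2&1&1\\2&4&1&1\\1&1&6&0\\1&1&0&6\end{bmatrix}.$$

The vectors $\delta_1-\delta_2$, $\delta_3-\delta_4$ and $\delta_1+\delta_2-\delta_3-\delta_4$ have eigenvalues $1/4$, $3/4$ and $1/2$. So $m=1$. A two-cell partition that detects the first two vectors splits both $\{1,2\}$ and $\{3,4\}$, and therefore annihilates the third. No single output makes the system ensemble observable, whereas the partition $\{\{1\},\{3\},\{2,4\}\}$ does.

Equitable partitions do not detect this obstruction. The four states move into $\{1,3\}$ with the distinct probabilities $5/8$, $3/8$, $7/8$ and $1/8$. Thus the only equitable partition finer than $\{\{1,3\},\{2,4\}\}$ is the partition into singletons.

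### 2.3 Tools from algebra and geometry

**Lemma 2** (Combinatorial Nullstellensatz; Alon, 1999). *Let $f\in\mathbb C[x_1,\dots,x_r]$ have total degree $e_1+\cdots+e_r$, and suppose that the coefficient of $x_1^{e_1}\cdots x_r^{e_r}$ is nonzero. If $S_j\subset\mathbb C$ and $|S_j|>e_j$ for every $j$, then $f$ is nonzero at some point of $S_1\times\cdots\times S_r$.*

The remaining tools are used only in the proof of Theorem 1. Let $\mathcal A$ be a nonempty finite set of hyperplanes in complex projective space $\mathbb P^d$, and let $U$ be the complement of their union. A *flat* is a nonempty intersection of one or more of these hyperplanes.

**Lemma 3** (De Concini and Procesi, 1995). *Blow up the strict transforms of all flats in order of increasing dimension. This gives a smooth projective variety $X$ and a map $\sigma:X\to\mathbb P^d$ that is an isomorphism over $U$. The boundary $B=X\setminus\sigma^{-1}(U)$ is a simple normal crossing divisor. It has one component $B_F$ for each flat $F$, and $\sigma(B_F)=F$.*

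At its generic point, $B_F$ is the exceptional divisor of the blow-up of $F$, or $F$ itself if $F$ is a hyperplane. This gives the usual two rules for computing orders along $B_F$:

- The pullback of a local equation of a hyperplane has order $1$ if the hyperplane contains $F$, and order $0$ otherwise.
- The pullback of a local nowhere-vanishing holomorphic $d$-form has order $\operatorname{codim}F-1$.

Let $\Omega_X^p(\log B)$ be the sheaf of logarithmic $p$-forms. In local coordinates with $B=\{z_1\cdots z_s=0\}$, it is freely generated over the holomorphic functions by the $p$-fold wedge products of

$$dz_1/z_1,\ \dots,\ dz_s/z_s,\ dz_{s+1},\ \dots,\ dz_d.\tag{2}$$

We use the analytic topology. Since $X$ is projective, these sheaves have the same global sections and cohomology as their algebraic counterparts.

**Lemma 4** (Esnault, Schechtman and Viehweg, 1992). *For all $p\ge0$ and $i>0$, one has $H^i(X,\Omega_X^p(\log B))=0$.*

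This does not depend on the choice of normal crossing compactification. Indeed, Deligne (1971) shows that $\dim H^k(U,\mathbb C)=\sum_{p+i=k}\dim H^i(X,\Omega^p_X(\log B))$. By Brieskorn (1973), global logarithmic $k$-forms already span $H^k(U,\mathbb C)$.

For an integral divisor $E=\sum_Fe_FB_F$, write

$$\mathcal K^\bullet(E)=\Omega_X^\bullet(\log B)(-E).$$

Locally, its sections are logarithmic forms multiplied by $z^e=z_1^{e_1}\cdots z_s^{e_s}$, where $e_a$ is the coefficient in $E$ of $\{z_a=0\}$. Exterior differentiation makes $\mathcal K^\bullet(E)$ a complex. The next lemma is standard; see Esnault and Viehweg (1992, §2). We include its short proof.

**Lemma 5.** *If $e_F\ne0$, the inclusion $\mathcal K^\bullet(E+B_F)\subset\mathcal K^\bullet(E)$ is a quasi-isomorphism. It therefore induces an isomorphism on hypercohomology.*

**Proof.** The quotient complex is supported on $B_F$. Near a point of $B_F$, take coordinates as in (2) with $B_F=\{z_1=0\}$. Contraction $\iota$ with the vector field $z_1\partial/\partial z_1$ preserves both complexes. If $g$ is holomorphic and $\eta$ is a wedge product of forms from (2), Cartan's formula gives

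$$(d\iota+\iota d)(z^eg\,\eta)=z^e\Big(e_F\,g+z_1\frac{\partial g}{\partial z_1}\Big)\eta .$$

On the quotient this operator is multiplication by $e_F\ne0$. The quotient is therefore exact. ∎

## 3 Partitions that detect independent subspaces

By Lemma 1, we need one partition whose matrix is injective on each of several independent subspaces. We first prove a theorem on linear forms, and then apply it once for each dimension of the subspaces.

### 3.1 Products of linear forms

**Theorem 1.** *Let $A=(a_{ij})$ be a complex $r\times r$ matrix with $a_{ii}\ne0$ for all $i$, and put $L_i=\sum_ja_{ij}x_j$. Then $f=L_1\cdots L_r$ contains, with nonzero coefficient, a monomial of degree at most two in every variable.*

**Proof.** The case $r=1$ is immediate, so let $d=r-1\ge1$. We shall find a polynomial $g$ such that

$$\text{the coefficient of }(x_1\cdots x_r)^2\text{ in }fg\text{ equals }1.\tag{3}$$

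Then some monomial of $f$ divides $(x_1\cdots x_r)^2$, as required.

Let $\mathcal A$ consist of the hyperplanes $\{x_j=0\}$ and $\{L_i=0\}$ in $\mathbb P^d$, with repetitions removed. Take $\sigma$, $X$ and $B$ from Lemma 3. Let $T=\{x_1\cdots x_r\ne0\}\subset\mathbb P^d$, with coordinates $u_j=x_j/x_r$ for $j\in[1;d]$. Define

$$\Phi=\frac{f^2}{(x_1\cdots x_r)^2},\qquad \omega_0=\frac{du_1}{u_1}\wedge\cdots\wedge\frac{du_d}{u_d}.$$

Since $\Phi$ is homogeneous of degree zero, it is a rational function on $\mathbb P^d$. The form $\omega_0$ has a simple pole on each of the $r$ coordinate hyperplanes, and no other poles or zeros. We use the same symbols for the pullbacks to $X$.

*Step 1: orders along the boundary.* For a flat $F$, let $c_F$ be its codimension. Let $s_F$ be the number of indices $j$ with $x_j|_F=0$, and let $\ell_F$ be the number of indices $i$ with $L_i|_F=0$. The rules following Lemma 3 give

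$$e_F:=\operatorname{ord}_{B_F}\Phi=2(\ell_F-s_F),\qquad \operatorname{ord}_{B_F}\omega_0=c_F-1-s_F.\tag{4}$$

The coordinates are linearly independent, so $s_F\le c_F$.

Suppose that $s_F=c_F$. Then $F=\{x_j=0\text{ for all }j\in S\}$ for a set $S$ of size $s_F$. If $L_i$ vanishes on $F$, it involves only variables indexed by $S$. Since $a_{ii}\neq0$, this forces $i\in S$. Hence $\ell_F\le s_F$ and $e_F\le0$.

Thus $\omega_0$ has order at least $-1$ along every $B_F$, and order at least $0$ whenever $e_F>0$. In particular,

$$\operatorname{ord}_{B_F}\omega_0\ \ge\ \min(e_F,1)-1\qquad\text{for every flat }F.\tag{5}$$

Put

$$E=\sum_Fe_FB_F,\qquad E'=\sum_F\min(e_F,1)B_F .$$

The sheaf $\mathcal K^d(E')$ equals $\Omega^d_X(B-E')$. So (5) says that $\omega_0$ is a global section of it. Being of top degree, $\omega_0$ is closed and defines a class in the hypercohomology group $\mathbb H^d(X,\mathcal K^\bullet(E'))$.

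*Step 2: a second representative of this class.* The divisor $E$ is obtained from $E'$ by repeatedly increasing a positive coefficient by one. By Lemma 5, inclusion induces an isomorphism

$$\mathbb H^d(X,\mathcal K^\bullet(E))\ \cong\ \mathbb H^d(X,\mathcal K^\bullet(E')).$$

Since $E$ is the divisor of $\Phi$ on $X$, we have

$$\mathcal K^p(E)=\Phi\cdot\Omega_X^p(\log B)\cong\Omega_X^p(\log B).$$

By Lemma 4, none of these sheaves has higher cohomology. Hence the hypercohomology of $\mathcal K^\bullet(E)$ is the cohomology of its complex of global sections. There is therefore a form $\omega\in H^0(X,\Omega^d_X(\log B))$ such that

$$[\Phi\omega]=[\omega_0]\quad\text{in }\mathbb H^d(X,\mathcal K^\bullet(E')).\tag{6}$$

As a rational form on $\mathbb P^d$, $\omega$ has at most simple poles, all on hyperplanes of $\mathcal A$. The rational function $\omega/\omega_0$ thus has at most simple poles, all on hyperplanes $\{L_i=0\}$. Consequently $\omega/\omega_0=g/f$ for a homogeneous polynomial $g$ of degree $r$, and

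$$\Phi\omega=\frac{fg}{(x_1\cdots x_r)^2}\,\omega_0 .\tag{7}$$

In particular, $\Phi\omega$ is holomorphic on all of $T$.

*Step 3: passage to the torus.* Let $X^\circ=\sigma^{-1}(T)$. If $B_F$ meets $X^\circ$, then $F$ meets $T$. In that case $s_F=0$ and $\ell_F\ge1$, so $B_F$ has coefficient $1$ in $E'$. A logarithmic form multiplied by a local equation of $B$ is holomorphic. Therefore $\mathcal K^\bullet(E')|_{X^\circ}$ is a subcomplex of the holomorphic de Rham complex of $X^\circ$. Restriction gives a map

$$\mathbb H^d(X,\mathcal K^\bullet(E'))\longrightarrow\mathbb H^d(X^\circ,\Omega^\bullet_{X^\circ})=H^d(X^\circ,\mathbb C).$$

By (6), the forms $\Phi\omega$ and $\omega_0$ have the same de Rham class on $X^\circ$.

The map $\sigma^*:H^d(T,\mathbb C)\to H^d(X^\circ,\mathbb C)$ is injective. To see this, let $\alpha$ be a closed form with nonzero class on $T$. Poincaré duality gives a compactly supported closed form $\beta$ with $\int_T\alpha\wedge\beta\ne0$. Since $\sigma:X^\circ\to T$ is proper and of degree one, $\sigma^*\beta$ has compact support and

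$$\int_{X^\circ}\sigma^*\alpha\wedge\sigma^*\beta=\int_T\alpha\wedge\beta\neq0 .$$

So $\sigma^*\alpha$ is not exact. It follows that $\Phi\omega$ and $\omega_0$ have the same class on $T$.

*Step 4: extraction of the coefficient.* Integrate both forms over the cycle $|u_1|=\cdots=|u_d|=1$. The integral of a Laurent polynomial times $\omega_0$ is its constant term times the nonzero integral of $\omega_0$. By (7), the constant term of $fg/(x_1\cdots x_r)^2$ is $1$. This is (3). ∎

**Corollary 1.** *Let $A$ be as in Theorem 1, and let $S_1,\dots,S_r\subset\mathbb C$ have three elements each. Then there is $x\in S_1\times\cdots\times S_r$ such that every entry of $Ax$ is nonzero.*

**Proof.** The polynomial $f$ is homogeneous. Apply Lemma 2 to the monomial supplied by Theorem 1. ∎

Two elements do not suffice, since $(x_1+x_2)(x_1-x_2)$ vanishes on $\{-1,1\}^2$.

**Corollary 2.** *If $A$ is an invertible $r\times r$ matrix over a field of characteristic zero, then $[A\ \ A]$ has an $r\times r$ submatrix with nonzero permanent.*

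**Proof.** The field generated by the entries embeds in $\mathbb C$. Since $\det A\ne0$, a permutation of the columns makes all diagonal entries nonzero. The coefficient of $x_1^{e_1}\cdots x_r^{e_r}$ in $f$, multiplied by $e_1!\cdots e_r!$, is the permanent of the matrix containing $e_j$ copies of column $j$. Apply Theorem 1. ∎

**Remark 1.** Kahn conjectured the statement of Corollary 2 over every field. See Yu (1999), who proved that an invertible $r\times r$ matrix has a square submatrix of order at least $r/2$ with nonzero permanent. The link between permanents and nowhere-zero vectors is due to Alon and Tarsi (1989). Nagy and Pach (2021) proved the related Alon–Jaeger–Tarsi conjecture for large primes. We make no claim in positive characteristic.

The combination of Lemmas 4 and 5 is the method by which Esnault, Schechtman and Viehweg (1992) computed the cohomology of local systems. Here it is used with integer weights, and the diagonal hypothesis is what places $\omega_0$ in the relevant complex.

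### 3.2 From linear forms to partitions

**Theorem 2.** *Let $V_1,\dots,V_s$ be subspaces of $\mathbb C^N$ whose sum is direct, each of dimension at most $m$. Here $N$ and $m$ are arbitrary positive integers.*

1. *There is a matrix $C\in\{-1,0,1\}^{m\times N}$, with at most one nonzero entry in each column, that is injective on every $V_i$.*
2. *There is a partition of $[1;N]$ with at most $2m+1$ cells whose matrix $G$ is injective on every $V_i$.*

**Proof.** Discard zero subspaces. Let $d_i=\dim V_i$, and let the columns of the $N\times d_i$ matrix $W_i$ be a basis of $V_i$.

The matrix $[W_1\ \cdots\ W_s]$ has full column rank, so it has a nonsingular square submatrix using all its columns. Expand the determinant of that submatrix by Laplace's rule along the column blocks. Some term is nonzero. Hence there are pairwise disjoint sets of row indices

$$J_i=\{b(i,1),\dots,b(i,d_i)\},\qquad i\in[1;s],$$

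such that the rows of $W_i$ indexed by $J_i$ form a nonsingular matrix. For $t\in[1;m]$, put

$$\Gamma_t=\{b(i,t)\mid d_i\ge t\}.$$

These sets are pairwise disjoint as well.

We choose the rows $c_1,\dots,c_m$ of $C$ in order, with $c_t$ supported on $\Gamma_t$. For $0\le t\le d_i$, let $P_i(t)$ be the determinant of the $d_i\times d_i$ matrix with rows

$$c_1W_i,\ \dots,\ c_tW_i,\quad \delta_{b(i,t+1)}^\top W_i,\ \dots,\ \delta_{b(i,d_i)}^\top W_i .$$

We maintain the condition $P_i(t)\neq0$ for all $i$ with $d_i\ge t$. It holds for $t=0$ by the choice of $J_i$.

Suppose that $c_1,\dots,c_{t-1}$ have been chosen. If $\Gamma_t$ is empty, set $c_t=0$. Otherwise write $c_t=\sum_{j\in\Gamma_t}x_j\delta_j^\top$. For each $i$ with $d_i\ge t$, the determinant $P_i(t)$ is a linear form in these variables. Its coefficient of $x_{b(i,t)}$ is $P_i(t-1)\ne0$.

The map $i\mapsto b(i,t)$ is a bijection from these indices $i$ onto $\Gamma_t$. Under this indexing, the coefficient matrix of the forms is square and has no zero diagonal entry. Corollary 1 provides values $x_j\in\{-1,0,1\}$ that make all the forms nonzero. This completes the induction.

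In the end $P_i(d_i)\ne0$, so the first $d_i$ rows of $CW_i$ are independent. This proves statement 1.

For statement 2, take as cells the nonempty sets among

$$\{j\mid C_{tj}=1\},\qquad\{j\mid C_{tj}=-1\}\qquad(t\in[1;m]),$$

and the set of indices of zero columns, if there are any. Each row of $C$ lies in $\mathcal R(G)$. Thus $\ker G\subseteq\ker C$, and $G$ is injective on each $V_i$. ∎

## 4 Construction of observable outputs for a given PBN

Earlier work on minimal observability concerns the identification of a single initial state. Weiss and Margaliot (2017) solved the node-selection problem for conjunctive BNs. Liu et al. (2022) treated general BNs, and Sun et al. (2024) bounded the number of observation nodes for several classes. For PBNs, Zhou et al. (2019) gave observability criteria, and the preprint arXiv:2401.12468 finds minimum sets of measurements by comparing the feasible choices. For ensemble observability with freely chosen outputs, Theorem 2 gives an answer in terms of the eigenspaces alone.

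### 4.1 The minimum number of outputs

**Theorem 3.** *For any PBN, let $k^*$ be the least number of cells, and $q^*$ the least number of Boolean output functions, that make (1) ensemble observable. Then*

$$m+1\le k^*\le 2m+1$$

*and*

$$\lceil\log_2(m+1)\rceil\le q^*\le\lceil\log_2(m+1)\rceil+1 .$$

*The same bounds hold for ensemble reconstructibility with $m'$ in place of $m$.*

**Proof.** Suppose that a partition with $k$ cells makes (1) ensemble observable. Its matrix $G$ preserves the sum of the entries of a vector. By Lemma 1, it maps each $V_\lambda$ injectively into the zero-sum subspace of $\mathbb C^k$. Hence $m\le k-1$.

The nonzero spaces $V_\lambda$ belong to distinct eigenvalues, so their sum is direct. Theorem 2 gives a partition with at most $2m+1$ cells whose matrix is injective on each of them. By Lemma 1, this partition makes (1) ensemble observable.

The bounds on $q^*$ follow from $q^*=\lceil\log_2k^*\rceil$ and $2m+1<2(m+1)$.

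For reconstructibility, use only the spaces with $\lambda\ne0$. If $m'=0$, the one-cell partition suffices. ∎

In particular, if $M$ has distinct eigenvalues, there are three classes of states whose probabilities at times $0,\dots,N-1$ determine the entire initial distribution.

For a deterministic BN, the parameters can be read from the state-transition graph.

**Corollary 3.** *Suppose that the state-transition graph of a BN has $g$ vertices of in-degree zero and $a$ cycles, counting loops. For a prime $p$, let $a_p$ be the number of cycles whose length is divisible by $p$. Then Theorem 3 holds with*

$$m'=\max\Big\{a-1,\ \max_p a_p\Big\},\qquad m=\max\{g,m'\}.$$

**Proof.** The rank of $M$ is $N-g$, and $\ker M\subseteq\mathbf 1^\perp$. So $\dim V_0=g$.

An eigenvector with eigenvalue $\lambda\ne0$ lies in the image of $M^N$ and is therefore supported on the cycles. A cycle of length $l$ contributes one dimension to the eigenspace if $\lambda^l=1$, and none otherwise. For $\lambda=1$, the zero-sum condition removes one dimension. For $\lambda\ne1$, that condition is automatic, and the dimension is maximized at a root of unity of prime order. ∎

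Theorem 2 also applies to linear networks with restricted gains.

**Corollary 4.** *Let $A$ be a real $N\times N$ matrix whose largest geometric multiplicity is $\mu$. There is $C\in\{-1,0,1\}^{\mu\times N}$, with at most one nonzero entry in each column, such that $(A,C)$ is observable. Dually, $A$ is controllable from $\mu$ inputs with each node receiving at most one input, with gain $\pm1$.*

**Proof.** Apply statement 1 of Theorem 2 to the eigenspaces of $A$, or of $A^\top$, and use the Hautus test. ∎

Fewer than $\mu$ rows are impossible even with real gains. In Example 1 we have $\mu=1$, and no row with only two distinct entries works. Thus three gain values are necessary in general.

### 4.2 Sharpness

We first show that eigenspaces can be prescribed freely.

**Lemma 6.** *Let $N=2^n$, and let $V_1,\dots,V_s\subseteq\mathbf 1^\perp$, $s\geq1$, be nonzero subspaces with direct sum, given by rational bases. In time polynomial in $N$ and the size of these bases, one can construct a positive rational stochastic matrix $M$ with the following properties:*

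1. $m=\max_i\dim V_i$.
2. *A partition with at least two cells makes (1) ensemble observable iff its matrix is injective on every $V_i$.*

**Proof.** The vectors $w_j=\mathbf 1-N\delta_j$ span $\mathbf 1^\perp$. Choose lines $V_{s+1},\dots,V_{s'}$, each spanned by some $w_j$, so that $\mathbf 1^\perp=V_1\oplus\cdots\oplus V_{s'}$.

Define a rational matrix $R$ by $R\mathbf 1=0$ and by letting $R$ act on $V_i$ as multiplication by the integer $i$. Then $\mathbf 1^\top R=0$. Put

$$M=\frac1N\mathbf 1\mathbf 1^\top+\varepsilon R,\qquad \varepsilon=\frac1{N\,(1+\max_{a,b}|R_{ab}|)} .$$

This matrix is positive and column stochastic. Its eigenspaces in $\mathbf 1^\perp$ are exactly $V_1,\dots,V_{s'}$, which gives property 1.

The sum of $w_j$ over a nonempty proper subset $A$ of the states is $|A|$ or $|A|-N$, and so is nonzero. Every partition with at least two cells therefore detects the added lines. Property 2 follows from Lemma 1. ∎

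**Theorem 4.**

1. *For every $q\ge1$ and $n\ge q+1$, there are two PBNs with $n$ nodes and $m=2^q-1$, one with $q^*=q$ and the other with $q^*=q+1$.*
2. *Given explicitly a positive rational stochastic matrix of order $2^n$ with $m=1$, it is NP-complete to decide whether $q^*=1$.*

**Proof.** (1) Choose disjoint sets $A_1,A_2$ of $2^q$ states each. For $i=1,2$, let $V_i$ consist of the zero-sum vectors supported on $A_i$. A partition matrix is injective on $V_i$ iff the states of $A_i$ lie in distinct cells. Applying Lemma 6 to $V_1$ alone gives a PBN with $q^*=q$.

Now apply Lemma 6 to $V_1$, $V_2$ and the line spanned by $\mathbf 1_{A_1}-\mathbf 1_{A_2}$. Their sum is direct. Suppose that a partition with at most $2^q$ cells has a matrix $G$ injective on $V_1$ and on $V_2$. Then every cell contains exactly one state of each $A_i$, so $G(\mathbf 1_{A_1}-\mathbf 1_{A_2})=0$. Thus $q^*>q$, and Theorem 3 gives $q^*=q+1$.

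(2) A proposed output can be checked by computing $\dim\mathcal O(G)$, so the problem is in NP. We reduce from two-colorability of 3-uniform hypergraphs, which is NP-complete (Lovász, 1973). We may assume that the hypergraph has an edge.

Take one state for each vertex. For each edge $\{a,b,c\}$, introduce four new states $u,u',w,w'$ and the three zero-sum vectors

$$\delta_u-\delta_{u'},\qquad \delta_w-\delta_{w'},\qquad \delta_a+\delta_b-2\delta_c+\delta_u+\delta_{u'}-\delta_w-\delta_{w'}.$$

All these vectors are linearly independent, as their restrictions to the new states show. Add unused states to reach the next power of two, and apply Lemma 6 to the lines spanned by these vectors. The resulting PBN has $m=1$.

A partition $\{A,A^c\}$ detects a zero-sum vector iff the sum of that vector over $A$ is nonzero. It detects the first two vectors of an edge iff $A$ contains exactly one of $u,u'$ and exactly one of $w,w'$. In that case the sum of the third vector over $A$ is

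$$\mathbf 1_A(a)+\mathbf 1_A(b)-2\cdot\mathbf 1_A(c).$$

This vanishes iff $a,b,c$ lie in the same cell. The new states of different edges can be assigned independently. Hence one output suffices iff the hypergraph has a two-coloring with no monochromatic edge. ∎

## 5 Conclusions

For every PBN, the number of freely chosen Boolean outputs needed for ensemble observability is $\lceil\log_2(m+1)\rceil$ or one more. Unless P = NP, no polynomial-time computation on the transition matrix can always tell which. The upper bound comes from a theorem on products of linear forms, which also shows that gains in $\{-1,0,1\}$ attain the minimum number of inputs or outputs for any real linear system.

Two questions remain. The first is whether a partition with at most $2m+1$ cells that gives ensemble observability can be found in time polynomial in the size of $M$. The second is whether $m+2$ cells always suffice. Theorem 3 proves this for $m=1$, and the examples in Theorem 4 show that $m+1$ cells do not always suffice.
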